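\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,parskip,fullpage,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\ks}{k^\star}
\newcommand{\rs}{\rho_\star}
\newcommand{\Nex}{N_{\mathrm{ex}}}
\newcommand{\rp}{\widehat r^{\,+}}
\newcommand{\rmm}{\widehat r^{\,-}}
\newcommand{\cp}{\widehat c^{\,+}}
\newcommand{\cmm}{\widehat c^{\,-}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{ROI Maximization\\via a Separating Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cesa-Bianchi, Cesari, Mansour, and
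Perchet on Return On Investment (ROI) maximization: over $N$ tasks, their algorithm
CAPE approaches the best of $K$ policies at rate
$\tO\big(\min\{K^3/(\Delta^2N),\,K/N^{1/3}\}\big)$, where $\Delta$ is the gap between
the two best policies. The proof views each policy as a point in the cost--reward
plane. A poor policy is discarded once a line through the origin separates its
confidence box from that of the best policy, and both rates follow from this one fact.
For countably many policies, we recover their guarantee when the preprocessing step
halts, and show that it can fail otherwise.
\end{abstract}

\section{Introduction}

An organization with a long queue of proposals must decide how much evidence to buy
on each before saying yes or no. Cesa-Bianchi, Cesari, Mansour, and Perchet
\cite{CCMP} modeled this as the online maximization of value gained per sample drawn.
Their main theorem bounds the convergence rate of an algorithm called Capped Policy
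Elimination (CAPE). This paper proves that theorem, for the same algorithm, in about a
page.

\paragraph{A motivating example.}
Place two policies in the plane, with expected cost on the horizontal axis and
expected reward on the vertical one. The ROI of each is its slope as seen from the
origin. The learner knows only a box around each point. To predict when it will tell
the policies apart, one can compute the range of slopes over each box, which is a
rational expression whose form depends on the signs of the corners. It is easier to
draw the line whose slope lies halfway between the two true slopes, and to ask when
neither box touches it. That question is linear and does not involve signs.

\paragraph{Challenges.}
The proof in \cite{CCMP} rests on four lemmas, numbered 5--8 there. The first is a
concentration bound. The second computes the length of a confidence interval for a
ratio, in two cases. The third bounds the overall ROI when exploration ends early,
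again in two cases. The fourth handles exploration that reaches its cap: it analyzes
the final selection rule in three cases and then bounds the overall ROI a second time.
Most of this work consists of perturbing quotients and controlling their denominators.

\paragraph{Main contributions.}
We keep the concentration bound, which we prove again, and dispense with the other
three lemmas (Section~\ref{s:finite}). The separating line shows that \emph{every}
policy surviving $n$ tasks is within $\tO(K/\sqrt n)$ of optimal. Just before the last
exploration task, this bounds the length of exploration. Just after it, it bounds the
loss of the selected policy. As a result, no interval for a ratio has to be measured,
the overall ROI is bounded only once, and the final selection rule needs no analysis.
Section~\ref{s:infinite} applies the same argument to countable policy sets.

\paragraph{Limitations.}
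The model, the algorithms, and the rates are those of \cite{CCMP}; our contribution is
the proof. Their extension to countable sets \cite[Theorem~4]{CCMP} also makes a claim
about runs in which the preprocessing never halts. That claim is false
(Appendix~\ref{a:counter}), and we prove the remainder of the statement.

\section{Related Work}

The closest work is \cite{CCMP}, which contains the only earlier proof we know of. We
take from it the use of extra samples to estimate rewards without bias, and the
observation that a policy of cost $c$ has ROI at most $1/c$. Our other ingredients are
classical.

\paragraph{Confidence sets for ratios.}
Studying a ratio $r/c$ through the linear forms $r-\lambda c$ goes back to Fieller
\cite{Fieller}. Von Luxburg and Franz \cite{LF} develop the geometry of this idea,
including lines through the origin and confidence rectangles. They use it to construct
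a confidence set for one ratio. We use it to compare two ratios without computing such
sets.

\paragraph{Fractional programming.}
The same linearization underlies Dinkelbach's method \cite{Dinkelbach} and is common in
online reward-per-time problems; see, e.g., \cite{BGPS,Neely}. In those two papers the
learner sees the features of a task before acting, so the feedback differs from the
one here. Inequality~\eqref{e:ledger} below is an instance of this technique.

\paragraph{Action elimination.}
The principle that a long-surviving action has a small gap is standard for successive
elimination in bandits \cite{EMM}, \cite[Section~1.3]{Slivkins}. There the objective
is additive. The two linearizations above let us use the principle for the ROI.

\section{Setting and Notation}

Task $n$ has a hidden value $\mu_n\in[-1,1]$ and a sequence
$\bX_n=(X_{n,1},X_{n,2},\ldots)$ of $\{-1,1\}$-valued samples that, given $\mu_n$, are
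i.i.d.\ with mean $\mu_n$. The pairs $(\mu_n,\bX_n)$ are i.i.d., and $\cF_n$ is the
$\sigma$-algebra generated by the first $n$ of them.

Policy $\pi_k$ reads samples up to a stopping time $\tau_k(\bX_n)\in\{1,\ldots,k\}$
and uses them to make a decision $a_k(\bX_n)\in\{0,1\}$, where $1$ means acceptance.
Thus $\tau_k$ and $a_k$ are functions of the first $k$ samples. As in \cite{CCMP},
$\tau_1\le\tau_2\le\cdots$. The learner may also draw additional samples, or reject
regardless of what it sees. It earns $\mu_n$ if it accepts and $0$ otherwise, and pays
one unit per sample. Write
\[
 r_k=\E[\mu_na_k(\bX_n)],\qquad c_k=\E[\tau_k(\bX_n)],\qquad \rho_k=r_k/c_k,\qquad
 \rs=\sup_k\rho_k,\qquad \Delta_k=\rs-\rho_k .
\]
Then $1\le c_k\le k$, $|\rho_k|\le1$, and $0\le\Delta_k\le2$.

Let $g_n$ and $s_n$ be the learner's expected reward and expected number of samples in
task $n$, given $\cF_{n-1}$. Its performance is measured by
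\[
 R_N=\rs-\frac{g_1+\cdots+g_N}{s_1+\cdots+s_N}.
\]
This quantity depends on the learner's random choices, and ``with probability
$1-\delta$'' refers to these. Appendix~\ref{a:measure} covers the version in which
they are averaged out too.

\section{A Short Analysis for \texorpdfstring{$K$}{K} Policies (CAPE)}
\label{s:finite}

Consider policies $\pi_1,\ldots,\pi_K$ with $K\ge2$.\footnote{If $K=1$, there is no gap
to define. CAPE explores for one task and \eqref{e:ledger} gives $R_N\le3/N$.}
Given $\delta\in(0,1)$, set
\[
 \Nex=\lceil N^{2/3}\rceil,\qquad L=\ln(4K\Nex/\delta),\qquad \e_n=\sqrt{L/(2n)}.
\]

\paragraph{The algorithm.}
CAPE \cite[Algorithm~1]{CCMP} starts from the candidate set $C_1=\{1,\ldots,K\}$ and
explores as follows in tasks $n=1,2,\ldots$
\begin{enumerate}
\item Let $h_n=\max C_n$. Draw $2h_n$ samples and make the decision $a_{h_n}(\bX_n)$.
\item For $k\in C_n$, let
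$Y_n(k)=a_k(\bX_n)\,\frac1{h_n}\sum_{i=h_n+1}^{2h_n}X_{n,i}$ and
\[
 \widehat r^{\,\pm}_n(k)=\frac1n\sum_{m=1}^nY_m(k)\pm2\e_n,\qquad
 \widehat c^{\,\pm}_n(k)=\frac1n\sum_{m=1}^n\tau_k(\bX_m)\pm(k-1)\e_n .
\]
\item If $K\e_n\le1/2$ (that is, $n\ge2K^2L$), discard each $k\in C_n$ for which some
$j\in C_n$ satisfies
\begin{equation}\label{e:test}
 \left(\rp_n(k)\ge0\ \text{ and }\
   \frac{\rp_n(k)}{\cmm_n(k)}<\frac{\rmm_n(j)}{\cp_n(j)}\right)
 \quad\text{or}\quad
 \left(\rp_n(k)<0\ \text{ and }\
   \frac{\rp_n(k)}{\cp_n(k)}<\frac{\rmm_n(j)}{\cmm_n(j)}\right).
\end{equation}
\item Let $C_{n+1}$ be the set of candidates not discarded. Stop exploring if
$|C_{n+1}|=1$ or $n=\Nex$.
\end{enumerate}
Let $T$ be the last exploration task. From then on CAPE runs a single policy
$\pi_{k'}$ with $k'\in C_{T+1}$. In \cite{CCMP}, $k'$ maximizes an upper confidence
bound. We allow any choice from $C_{T+1}$ based on the first $T$ tasks.

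\paragraph{Thinking inside the box.}
Define the box
\[
 Q_n(k)=\big[\cmm_n(k),\cp_n(k)\big]\times\big[\rmm_n(k),\rp_n(k)\big].
\]
Its height is $4\e_n$ and its width is at most $2(K-1)\e_n$. When $K\e_n\le1/2$, it
lies in the half-plane $c>0$, because $\tau_k\ge1$. Both tests in \eqref{e:test} ask
whether a corner of $Q_n(k)$ has smaller slope $r/c$ than a corner of $Q_n(j)$.

Fix an optimal index $\ks$ and let $\Delta=\min_{k\ne\ks}\Delta_k$, with
$1/0=\infty$. The following is \cite[Theorem~1]{CCMP} with explicit constants.

\begin{theorem}\label{t:main}
Let $B=(K+1)\sqrt{8L}$. For every $N\ge1$ and $\delta\in(0,1)$, with probability at
least $1-\delta$, CAPE satisfies
\[
 R_N\le2\min\left\{\frac{B^3}{\Delta^2N},\ \frac{B}{N^{1/3}}\right\}
 =\tO\left(\min\left\{\frac{K^3}{\Delta^2N},\ \frac{K}{N^{1/3}}\right\}\right).
\]
\end{theorem}

\begin{proof}
The Hoeffding--Azuma inequality and a union bound (Lemma~\ref{l:boxes} in
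Appendix~\ref{a:lemma}) show that, with probability at least $1-\delta$,
\begin{equation}\label{e:good}
 (c_k,r_k)\in Q_n(k)\qquad\text{for all }n\le T\text{ and }k\in C_n .
\end{equation}
We work on this event.

\emph{Step 1: $\ks$ is never discarded.}
If the first test in \eqref{e:test} succeeds, then $\rmm_n(j)>0$ and the left chain
below holds. If the second succeeds, the right chain holds:
\[
 \rho_k\le\frac{\rp_n(k)}{\cmm_n(k)}<\frac{\rmm_n(j)}{\cp_n(j)}\le\rho_j,
 \qquad\qquad
 \rho_k\le\frac{\rp_n(k)}{\cp_n(k)}<\frac{\min\{0,\rmm_n(j)\}}{\cmm_n(j)}\le\rho_j .
\]
So only suboptimal policies are discarded.\footnote{The same chains hold for the
centers of the boxes in place of the points $(c_k,r_k)$. Hence the candidate set is
never empty, even when \eqref{e:good} fails.}

\emph{Step 2: the separating line.} We claim that
\begin{equation}\label{e:survivor}
 n\,\Delta_k^2\le B^2\qquad\text{for all }0\le n\le T\text{ and }k\in C_{n+1}.
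\end{equation}
This is trivial for $n=0$. Let $n\ge1$, and suppose that $k\in C_n$ has
$\Delta_k>B/\sqrt n=4(K+1)\e_n$. Since $\Delta_k\le2$, we have $K\e_n<1/2$, so the
tests are performed. Put
\[
 \lambda=(\rho_k+\rs)/2\in[-1,1],\qquad f(c,r)=r-\lambda c .
\]
Costs are at least $1$, so $f(c_k,r_k)\le-\Delta_k/2$ and
$f(c_{\ks},r_{\ks})\ge\Delta_k/2$. Over a box, $f$ varies by at most the height plus
the width, which is at most $2(K+1)\e_n<\Delta_k/2$. Hence $f<0$ on $Q_n(k)$ and $f>0$
on $Q_n(\ks)$. Every corner of the first box therefore has slope below $\lambda$, and
every corner of the second has slope above $\lambda$. Whichever test applies, $k$ is
discarded with $j=\ks$. This proves \eqref{e:survivor}.

\emph{Step 3: adding up.}
The quantity $\rs s_n-g_n$ is at most $2K+1$ for $n\le T$ and equals $\Delta_{k'}s_n$
for $n>T$. Summing over $n$ and dividing by $\sum_ns_n\ge N$ gives
\begin{equation}\label{e:ledger}
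 R_N\le\frac{(2K+1)\,T}{N}+\Delta_{k'} .
\end{equation}
Let $\eta=B/N^{1/3}$. It remains to bound each of the two terms by
$\min\{\eta^3/\Delta^2,\eta\}$. Note that $B\ge4(K+1)$, because $L\ge\ln8>2$.

The set $C_T$ contains an index other than $\ks$, so \eqref{e:survivor} at $n=T-1$
yields $T\Delta^2\le B^2+\Delta^2\le2B^2$. Also $T\le\Nex\le2N^{2/3}$. Since
$2K+1\le B/2$, the first term is at most $\min\{\eta^3/\Delta^2,\eta\}$.

The second term vanishes if $k'=\ks$. Otherwise $|C_{T+1}|\ge2$, so $T=\Nex$, and
\eqref{e:survivor} at $n=T$ yields $\Delta\le\Delta_{k'}\le\eta$. Finally,
$\Delta\le\eta$ implies $\eta=\min\{\eta^3/\Delta^2,\eta\}$.
\end{proof}

\section{Passing to Infinitely Many Policies (ESC-CAPE)}
\label{s:infinite}

For a countable set $\pi_1,\pi_2,\ldots$, the procedure ESC \cite[Algorithm~2]{CCMP}
looks for an index $K$ at which the set can be truncated.

\paragraph{The algorithm.}
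Let $\e=N^{-1/3}$. Stage $j=1,2,\ldots$ of ESC uses
$m_j=\lceil\ln(j(j+1)/\delta)/(2\e^2)\rceil$ new tasks and rejects them all.
\begin{enumerate}
\item At first, stage $j$ draws $2k$ samples per task, where $k=2^j$. Let $u$ be the
stage average of $a_k(\bX_n)\frac1k\sum_{i=k+1}^{2k}X_{n,i}$, minus $2\e$. The first
time that $u>0$, this $u$ is stored together with $k_0=k$.
\item Each later stage $j$ draws $\tau_k(\bX_n)$ samples per task, where $k=2^j$. Let
$v$ be the stage average of $\tau_k(\bX_n)$, minus $k\e$. The first time that
$uv>k_0$, ESC halts and returns $K=k$.
\end{enumerate}
ESC-CAPE then runs CAPE on $\pi_1,\ldots,\pi_K$, with the same $\delta$ and
$\Nex=\lceil N^{2/3}\rceil$, until $N$ tasks have been performed in total.

\begin{theorem}\label{t:countable}
With probability at least $1-\delta$, if ESC halts and returns $K$, then ESC-CAPE
satisfies $R_N=\tO(K/N^{1/3})$.
\end{theorem}

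\begin{proof}
For the analysis, let the run continue past task $N$ if needed. Put
$\gamma=\e\sqrt{1+\log_2N}$. Given the past, the average in stage $j$ exceeds its mean
by more than $2\gamma$ (for rewards) or $2^j\gamma$ (for costs) with probability at
most $e^{-2m_j\gamma^2}\le\delta/(j(j+1)N)$, by \eqref{e:azuma}. So, outside an event of
probability at most $\delta/N$, we have $u\le r_{k_0}+2\gamma$ and $v\le c_K+K\gamma$
when ESC halts. Moreover $v>1$, since $0<u\le1$ and $uv>k_0$. Thus, for all $k>K$,
\[
 \rho_k\le\frac1{c_K}\le\frac1v+K\gamma<\frac u{k_0}+K\gamma
 \le\frac u{c_{k_0}}+K\gamma\le\rho_{k_0}+(K+2)\gamma .
\]
CAPE runs on fresh tasks, so by Lemma~\ref{l:boxes} the event \eqref{e:good} fails with
probability at most $\delta-\delta/N$. When it holds, Step~3 gives
$\rho_{k'}\ge\max_{k\le K}\rho_k-B/N^{1/3}$. With $J=\log_2K$, at most $Jm_J+\Nex$
tasks precede the commitment to $\pi_{k'}$, and each uses at most $2K$ samples. The
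derivation of \eqref{e:ledger} then gives
\[
 R_N\le\frac{(2K+1)(Jm_J+\Nex)}{N}+\frac B{N^{1/3}}+(K+2)\gamma
 =\tO\left(\frac K{N^{1/3}}\right).\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}

Both rates of CAPE follow from inequality \eqref{e:survivor}, which in turn comes from
placing one line between two boxes. We have not addressed the conjecture of
\cite{CCMP} that the rate $N^{-1/3}$ is optimal. For countable sets in which an optimal
index $\ks$ exists, running CAPE on the first $1+\lceil\ln N\rceil$ policies gives
$R_N=\tO(N^{-1/3})$ by Theorem~\ref{t:main}, but only once $N\ge e^{\ks}$. It would be
useful to have an adaptive truncation that retains Theorem~\ref{t:countable} and avoids
the failure in Appendix~\ref{a:counter}.

\appendix

\section{A Technical Lemma for Theorem~\ref{t:main}}
\label{a:lemma}

The only external result we use is the Hoeffding--Azuma inequality
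\cite{Hoeffding,Azuma}: if $Z_1,\ldots,Z_n$ are martingale differences with values in a
fixed interval of length $\ell$, then for all $t>0$,
\begin{equation}\label{e:azuma}
 \P\big(Z_1+\cdots+Z_n>n\ell t\big)\le e^{-2nt^2}.
\end{equation}
The martingale form is needed because $h_m$ depends on earlier tasks.

\begin{lemma}\label{l:boxes}
The event \eqref{e:good} fails with probability at most $\delta-\delta/N$.
\end{lemma}

\begin{proof}
Fix $k$. For $i>k$, the sample $X_{m,i}$ is independent of $a_k(\bX_m)$ given $\mu_m$,
so $\E[X_{m,i}\,a_k(\bX_m)]=r_k$. The event $A_m=\{m\le T,\ k\in C_m\}$ belongs to
$\cF_{m-1}$, and on it $h_m\ge k$ is determined by $\cF_{m-1}$. Therefore
\[
 Y_m(k)-r_k\qquad\text{and}\qquad\tau_k(\bX_m)-c_k,
\]
both replaced by $0$ outside $A_m$, are martingale differences. They lie in fixed
intervals of lengths $2$ and $k-1$. As $A_n\subseteq A_m$ for $m\le n$, applying
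\eqref{e:azuma} with $t=\e_n$ to both sequences and their negatives gives
\[
 \P\big(A_n\text{ occurs and }(c_k,r_k)\notin Q_n(k)\big)\le4e^{-L}
 =\frac{\delta}{K\Nex}.
\]
For $n=1$ this probability is zero, since $\e_1>1$. Summing over $k\le K$ and
$2\le n\le\Nex$ gives $\delta-\delta/\Nex\le\delta-\delta/N$.
\end{proof}

\section{Averaging the Performance Measure}
\label{a:measure}

Let $S=\sum_ns_n\ge N$, and let $b$ be the explicit bound in Theorem~\ref{t:main}.
Averaging the total reward and the total cost over the choices of CAPE gives
\[
 \overline R_N=\rs-\frac{\E\big[\sum_ng_n\big]}{\E[S]}=\frac{\E[SR_N]}{\E[S]} .
\]
We have $SR_N\le bS$ on the event \eqref{e:good}, and $SR_N\le(2K+1)N$ always. So the
bound $b$ is unchanged if both expectations are conditioned on \eqref{e:good}, and
without conditioning $\overline R_N\le b+(2K+1)\delta$. With $\delta=1/(2N)$, the
deterministic quantity $\overline R_N$ obeys both rates of Theorem~\ref{t:main}.

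\section{A Counterexample}
\label{a:counter}

Theorem~4 of \cite{CCMP} also asserts that $R_N=\tO(N^{-1/3})$ when ESC does not halt.
Consider the policies that accept at the first positive sample and give up after $k$
samples:
\[
 \tau_k(\bx)=\min\big\{k,\ \inf\{d:x_d=1\}\big\},\qquad
 a_k(\bx)=\I\{x_{\tau_k(\bx)}=1\}.
\]
Let $\mu_n=1$ for all $n$. All samples equal $1$, so $r_k=c_k=1$ and $\rs=1$. Whenever
ESC performs its halting test, $0<u\le1$, $v<1$, and $k_0\ge2$, so the test fails.
Thus ESC never halts and rejects every task, and $R_N=1$ for every $N$.

\begin{thebibliography}{10}

\bibitem{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem{BGPS}
E.~Boursier, T.~Garrec, V.~Perchet, and M.~Scarsini. Making the most of your day:
online learning for optimal allocation of time. In \emph{NeurIPS}, 2021.
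arXiv:2102.08087.

\bibitem{CCMP}
N.~Cesa-Bianchi, T.~Cesari, Y.~Mansour, and V.~Perchet. ROI maximization in stochastic
online decision-making. In \emph{NeurIPS}, 2021. arXiv:1905.11797.

\bibitem{Dinkelbach}
W.~Dinkelbach. On nonlinear fractional programming.
\emph{Management Science}, 13:492--498, 1967.

\bibitem{EMM}
E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for
the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7:1079--1105, 2006.

\bibitem{Fieller}
E.~C. Fieller. Some problems in interval estimation.
\emph{Journal of the Royal Statistical Society, Series B}, 16:175--185, 1954.

\bibitem{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{LF}
U.~von Luxburg and V.~H. Franz. A geometric approach to confidence sets for ratios:
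Fieller's theorem, generalizations, and bootstrap. \emph{Statistica Sinica}, 19, 2009.
arXiv:0711.0198.

\bibitem{Neely}
M.~J. Neely. Fast learning for renewal optimization in online task scheduling.
arXiv:2007.09532, 2020.

\bibitem{Slivkins}
A.~Slivkins. Introduction to multi-armed bandits.
\emph{Foundations and Trends in Machine Learning}, 12, 2019. arXiv:1904.07272.

\end{thebibliography}

\end{document}
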